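# On the order of evaluation in a floating-point product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider binary floating-point arithmetic with rounding to nearest, unit roundoff $u=2^{-p}$, and no underflow or overflow. A product of $n$ floating-point numbers is known to have relative error at most $(n-1)u$, in any order of evaluation, if $n-1<u^{-1/2}$. We show that the range of validity of this bound depends on the order. When the factors are taken four at a time and $p\ge14$, the bound holds for all $n\le u^{-3/4}-5u^{-1/2}$, with no additional operation. For this order the range is asymptotically exact as $p\to\infty$. For large $p$, no order chosen independently of the data guarantees the bound once $n\ge\frac87u^{-3/4}$. Also for large $p$, the range is of order $u^{-2/3}$ when the factors are taken two at a time, and of order $p\,u^{-1/2}$ for pairwise evaluation with $n$ a power of two.

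**Keywords:** floating-point arithmetic, rounding error, iterated product, evaluation order

**AMS Subject Classifications:** 65G50, 65Y04

## 1 Introduction

### 1.1 Simple error bounds for sums and products

We work in radix 2 and precision $p\ge5$, and we put $u=2^{-p}$. The exponent range is unbounded, so our error bounds apply to IEEE 754 arithmetic whenever nothing underflows or overflows. The function $\mathrm{RN}$ rounds to the nearest floating-point (FP) number, with ties to even or ties to away.

The textbook bounds for a sum or a product of $n$ FP numbers contain the factor $\gamma_{n-1}=(n-1)u/(1-(n-1)u)$ [4]. For sums, Rump [6] and Jeannerod and Rump [5] replaced it by $(n-1)u$, for every $n$. Graillat, Lefèvre and Muller [2] considered the corresponding inequality
$$|\widehat\pi-\pi|\le (n-1)\,u\,|\pi| \tag{1}$$
for a product $\pi=a_1\cdots a_n$ whose computed value $\widehat\pi$ is obtained from left to right. They proved (1) for $n\le4$, and for powers $x^n$ with $n$ up to a constant times $u^{-1/2}$. They conjectured it for general products.

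The best result we know of for general products is due to Rump, Bünger and Jeannerod. In radix 2 it reads as follows.

**Theorem 1** ([7]). *If $n-1<u^{-1/2}$, then (1) holds for all FP numbers $a_1,\dots,a_n$ and every order of evaluation.*

They also showed that some restriction on $n$ is needed in this statement.

### 1.2 Orders of evaluation

An *order* is a binary tree whose $n$ leaves carry the factors. Its $n-1$ inner vertices, which we call *nodes*, are the rounded multiplications. The tree does not depend on the values of the factors. We call an order *safe* in precision $p$ if (1) holds for all FP inputs.

The effect of the tree on the error of a sum has been studied in detail; see [3] and [4, Chapter 4]. For a product the choice looks irrelevant, since the standard model gives the bound $(1+u)^{n-1}-1$ for every tree, and Theorem 1 also treats all trees alike. We ask whether this impression is correct. Can a well-chosen order stay safe far beyond $u^{-1/2}$, perhaps for all $n$?

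The following family of orders, with block size $b\in\{1,2,4\}$, contains a nearly optimal choice.

**Algorithm 1** (block-product$_b(a_1,\dots,a_n)$).

1. Let $J=\lfloor (n-1)/b\rfloor$, and let $P_0$ be the product of the first $n-bJ$ factors, computed from left to right.
2. For $i=1,\dots,J$, compute the product $Q_i$ of the next $b$ factors pairwise, and set $P_i=\mathrm{RN}(P_{i-1}Q_i)$.
3. Return $P_J$.

For $b=1$ this is the usual loop. For $b=4$, a block $x_1,\dots,x_4$ gives
$$Q_i=\mathrm{RN}\big(\mathrm{RN}(x_1x_2)\cdot \mathrm{RN}(x_3x_4)\big).$$
In all cases there are exactly $n-1$ multiplications.

### 1.3 The results

**Theorem 2.** *Assume $p\ge14$. If*
$$n\le u^{-3/4}-5u^{-1/2},$$
*then Algorithm 1 with $b=4$ is safe.*

The table compares the largest values of $n$ covered by Theorems 1 and 2.

| $p$ | Theorem 1 | Theorem 2 |
|---|---|---|
| 24 | $4096$ | $241664$ |
| 53 | $\approx9.49\cdot10^{7}$ | $\approx9.24\cdot10^{11}$ |
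| 113 | $\approx1.02\cdot10^{17}$ | $\approx3.25\cdot10^{25}$ |

No order improves on the exponent $3/4$.

**Theorem 3.**

*(a) For every $\varepsilon>0$ and all large enough $p$, Algorithm 1 with $b=4$ is unsafe for every $n\ge(1+\varepsilon)u^{-3/4}$.*

*(b) For all large enough $p$, every order with $n\ge\frac87u^{-3/4}$ leaves is unsafe.*

The more familiar orders fail much earlier. We include the usual loop for comparison.

**Theorem 4.** *There are constants $c,C>0$ such that, for all large enough $p$, each order below is safe for $n\le c\,n^*$ and unsafe for $n\ge C\,n^*$.*

| order | $n^*$ |
|---|---|
| Algorithm 1, $b=1$ | $u^{-1/2}$ |
| pairwise (perfect binary tree, $n$ a power of 2) | $p\,u^{-1/2}$ |
| Algorithm 1, $b=2$ | $u^{-2/3}$ |

Here is an informal account of the exponent $3/4$. A relative rounding error close to $+u$ requires a significand close to 1. A block of four whose three errors are all close to $+u$ has significand at least $1+2\sqrt u$. Such blocks push the significand of $P_i$ away from 1, and bringing it back sacrifices about $u$ of error. If this is done every $A$ blocks, the error per block falls short of $4u$ by about $(A\sqrt u+1/A)u\ge2u^{5/4}$. The total shortfall $nu^{5/4}/2$ covers the second-order term $n^2u^2/2$ until $n\approx u^{-3/4}$.

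Section 2 collects the basic inequalities. Theorems 2, 3 and 4 are proved in Sections 3, 4 and 5.

## 2 Preliminary results

We may assume that all factors are positive. Put $k=n-1$. Let $y_v$ be the FP value at a vertex $v$. If the node $v$ has children $v'$ and $v''$, then $y_v=y_{v'}y_{v''}(1+\delta_v)$ with $|\delta_v|\le u$. Define the *loss* at $v$ and the *total loss* by
$$\ell_v=1-\delta_v/u\in[0,2],\qquad L=\sum_v\ell_v .$$

**Lemma 1.**

*(a) If $L\ge k^2u/2$, then (1) holds.*

*(b) Let $0<\lambda\le1/10$. If $L+ku\le\lambda k$ and $ku\ge2\lambda(1+2\lambda)$, then (1) fails.*

*Proof.* From $\delta-\delta^2\le\log(1+\delta)\le\delta$ we get
$$u(k-L-ku)\le\log(\widehat\pi/\pi)\le u(k-L).$$
In case (a), the right-hand side is at most $ku-k^2u^2/2\le\log(1+ku)$. Moreover $\widehat\pi/\pi\ge(1-u)^k\ge1-ku$.

In case (b), the left-hand side is at least $(1-\lambda)ku$. The function $\log(1+t)/t$ is decreasing and is at most $1-t/2+t^2/3$. The latter is less than $1-\lambda$ at $t=2\lambda(1+2\lambda)$. Hence $(1-\lambda)ku>\log(1+ku)$. ∎

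For $t>0$, let $\overline t\in[1,2)$ be its significand, and put
$$f(t)=1-1/\overline t\in[0,1/2).$$
The next lemma puts in a convenient form the two observations on which [2] is based. A large significand limits the relative error, and a product of two numbers very slightly above 1 is rounded downwards.

**Lemma 2.** *Let $x=1+\alpha$ and $x'=1+\beta$ be FP numbers in $[1,2)$. Let $y=\mathrm{RN}(xx')$, with loss $\ell$. Then:*

*(a) $\ell\ge f(y)-u$;*

*(b) $f(y)\le1-1/y\le f(x)+f(x')+u$;*

*(c) if $y<2$, then $y\ge1+\alpha+\beta$, and if also $\alpha\beta<u$, then $\ell\ge1$.*

*Proof.* Let $z$ be the significand of $xx'$. We have $\mathrm{RN}(z)\le z+u$. Therefore $\ell\ge1-1/z$ and $f(y)\le1-1/(z+u)\le1-1/z+u$, which gives (a).

For (b), use $\overline y\le y\le xx'(1+u)$ and the inequality $1-1/(st)\le(1-1/s)+(1-1/t)$ for $s,t\ge1$.

In (c), $1+\alpha+\beta$ is an FP number below 2, and $xx'$ exceeds it by $\alpha\beta$. So $y\ge1+\alpha+\beta$, with equality if $\alpha\beta<u$. In that case $y\le xx'$, that is, $\ell\ge1$. ∎

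Scaling by powers of 2 changes no loss, so Lemma 2 applies to the significands of the operands of any node. Put $g_v=\overline{y_v}-1$, and call a node *cheap* if $\ell_v<1/5$.

**Lemma 3.** *If $v$ and its children $v',v''$ are all cheap nodes, then*
$$g_v\ge g_{v'}+g_{v''}\qquad\text{and}\qquad g_{v'}g_{v''}\ge u .$$
*In particular, $g_v\ge2\sqrt u$ and $g_v^2\ge g_{v'}^2+2u$.*

*Proof.* By Lemma 2(a), $f(y_{v'})+f(y_{v''})+u<2/5+3u<1/2$. By Lemma 2(b), the rounded product of the two significands is less than 2. Now apply Lemma 2(c). ∎

## 3 Proof of Theorem 2

By Theorem 1 we may assume $k\ge u^{-1/2}$. Put
$$w=u^{1/4},\qquad \lambda=2w-9w^2,\qquad \sigma=2w^2(1-\lambda).$$
Since $p\ge14$, we have $w\le1/10$ and $7u<\lambda<1/5$. We show that the loss per block is essentially at least $\lambda$ on average.

### 3.1 The loss in one block

Let $B_i$ be the sum of the losses of the three multiplications that form $Q_i$. By Lemma 2(a,b), the first two losses add up to at least $f(Q_i)-3u$. The third is at least $f(Q_i)-u$. Thus
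$$c_i:=B_i+6u\ \ge\ 2\big(f(Q_i)+u\big). \tag{2}$$
Lemma 3 gives the alternative
$$c_i\ge\lambda\qquad\text{or}\qquad \overline{Q_i}\ge1+2\sqrt u. \tag{3}$$

For $1\le i\le J-1$, *step* $i$ is the passage from $P_i$ to $P_{i+1}$. Put $F_i=f(P_i)$ and $W_i=F_i+c_{i+1}$. The multiplication that produces $P_i$ has loss at least $F_i-u$, so
$$L\ge\sum_{i=1}^{J-1}(W_i-7u). \tag{4}$$

### 3.2 The loss in one run

Say that step $i$ *wraps* if $\mathrm{RN}(\overline{P_i}\cdot\overline{Q_{i+1}})\ge2$. Lemma 2(b,c) and (2) give the following.

- If step $i$ does not wrap, then $\overline{P_{i+1}}\ge\overline{P_i}+\overline{Q_{i+1}}-1$ and $F_{i+1}\le F_i+c_{i+1}/2$.
- If step $i$ wraps, then $1/2\le F_i+c_{i+1}/2$.

Cut the sequence of steps after each wrap, and call the resulting segments *runs*. Every run ends with a wrap, except possibly the last one.

Fix a run. Along it $F_i$ is nondecreasing, so the steps with $F_i<\lambda$ form an initial segment. If this segment is empty, then $W_i\ge\lambda$ throughout the run.

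Otherwise, let $i_0$ be the last step of the segment. List the steps $i<i_0$ of the run for which $c_{i+1}<\lambda$, and append $i_0$ to the list. By (3), each listed step before $i_0$ raises the significand by at least $2\sqrt u$. So the step $i$ in position $j=0,1,\dots$ of the list has $\overline{P_i}\ge1+2j\sqrt u$, and
$$F_i=(\overline{P_i}-1)(1-F_i)\ge j\sigma .$$
The unlisted steps before $i_0$ have $W_i\ge\lambda$. The steps after $i_0$ have $W_i\ge\lambda+c_{i+1}$. With all sums over $i$ restricted to the run, we obtain
$$\sum_i(W_i-\lambda)\ \ge\ \sum_{i\ge i_0}c_{i+1}-\sum_{j\ge0}\max(\lambda-j\sigma,0). \tag{5}$$

If the last sum has $M$ nonzero terms, it equals $M(\lambda+\sigma/2)-\sigma M^2/2$, which is at most $(\lambda+\sigma/2)^2/(2\sigma)$. Also,
$$\lambda+\sigma/2\le2w(1-4w)\le2w(1-2\lambda).$$
The last sum in (5) is therefore at most $(1-2\lambda)^2/(1-\lambda)\le1-2\lambda$.

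If the run ends with a wrap, the two properties of steps above give
$$\sum_{i\ge i_0}c_{i+1}\ge2\,(1/2-F_{i_0})\ge1-2\lambda .$$
Thus $\sum_i(W_i-\lambda)$ is nonnegative for a run that ends with a wrap. It is at least $-(1-2\lambda)$ for the one run that may not.

### 3.3 Adding up the runs

From (4) and $J-1\ge k/4-2$ we get
$$L\ge(J-1)(\lambda-7u)-1+2\lambda\ \ge\ \frac k4(\lambda-7u)-1 .$$
By Lemma 1(a), it remains to check that
$$2kw^4+\frac4k\le2w-9w^2-7w^4\qquad\text{for } w^{-2}\le k\le w^{-3}-5w^{-2}.$$
The left-hand side is convex in $k$, so the two endpoints suffice. There the inequality becomes, respectively,
$$15w+7w^3\le2\qquad\text{and}\qquad 7w^2+\frac{4w}{1-5w}\le1 .$$
Both hold for $w\le1/10$. ∎

## 4 Can another order do better?

To prove Theorem 3 we need inputs with small total loss on an arbitrary tree. We build them from the root downwards: given the value of a node, we choose two operands whose product is rounded up to that value by almost half a unit in the last place.

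From now on $p$ is large. Implied constants do not depend on $p$ or on the tree. A *subtree* consists of a vertex and all its descendants. We write $|S|$ for the number of leaves of $S$, and $n_v$ for the number of leaves of the subtree rooted at $v$.

### 4.1 Choosing the operands of one multiplication

Let $y$ be an FP number near 1, and let $m$ be the midpoint between $y$ and its predecessor. Thus $m=y-u$ if $y>1$, and $m=y-u/2$ if $y\le1$. Define
$$G(x)=\frac{x+m/x}{2u},\qquad \ell^*(y)=\begin{cases}\log y&\text{if }y>1,\\ 1/2&\text{if }y\le1.\end{cases}$$

**Lemma 4.** *There is an absolute constant $\rho_0\in(0,1/2)$ with the following property. Let $\sqrt u\le\rho\le\rho_0$, and let $x_0>0$ be real. Assume that*
$$|\log y|\le\rho,\qquad|\log x_0|\le\rho,\qquad G(x_0)\in\mathbb Z,\qquad|x_0-\sqrt m|\ge2u .$$
*Then there are FP numbers $x$ and $x'$, within distance $d$ of $x_0$ and $m/x_0$ respectively, such that $\mathrm{RN}(xx')=y$ with loss at most $\ell^*(y)+\eta$. One may take either*

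*(a) $d=O(u)$ and $\eta=O(\rho)$; or*

*(b) $d=O(\sqrt{u\rho})$ and $\eta=O((u\rho)^{1/4})$, provided $\rho\ge u^{1/3}$.*

*Proof.* Put $\Gamma(X)=G(2uX)$. With $x=2uX$ we have $\Gamma'=1-m/x^2$ and $\Gamma''=4um/x^3$. If $\rho_0$ is small, then
$$|\Gamma'|\le6\rho\quad\text{and}\quad3u\le\Gamma''\le5u\qquad\text{for }|x-x_0|\le\rho .$$

Suppose that $X$ is an integer in this range, and that $\xi=M'-\Gamma(X)$ lies in $(0,1/6)$ for some integer $M'$. The numbers
$$x=2uX,\qquad x'=2u(M'-X)=m/x+2u\xi$$
are multiples of $2u$ in $(1/2,2)$, hence FP numbers. They satisfy $m<xx'<m+3u\xi<y$. So $\mathrm{RN}(xx')=y$, and the relative error is at least $(y-m-3u\xi)/y$. The loss is then at most $\ell^*(y)+3\xi$. It remains to find $X$ near $x_0/(2u)$ with $\xi$ small.

(a) Let $M=G(x_0)$. We have $\Gamma<M$ on the open interval with endpoints $x_0/(2u)$ and $m/(2ux_0)$. Its length exceeds 1, so it contains an integer $X_0$ within distance 1 of $x_0/(2u)$. Then $0<M-\Gamma(X_0)\le6\rho$.

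(b) Put $D=(u\rho)^{-1/4}$. Since $\rho\ge u^{1/3}$, we have $D\le\sqrt{\rho/u}$. Dirichlet's approximation theorem, with a change of signs if necessary, gives integers $q$ and $z$ such that
$$1\le|q|\le D,\qquad 0\le q\,\Gamma'(X_0)-z\le1/D .$$
Let $\varphi(j)=\Gamma(X_0+qj)-zj$. For $0\le|q|j\le3\sqrt{\rho/u}$, the bounds on $\Gamma''$ apply and give
$$\varphi(j)\ge\varphi(0)+\tfrac32u(qj)^2,\qquad 0\le\varphi'(j)\le\frac1D+15D\sqrt{u\rho}=\frac{16}D .$$
In this range, $\varphi(j)\ge M$ as soon as $|q|j\ge2\sqrt{\rho/u}$. Let $j+1$ be the first positive integer at which $\varphi\ge M$. It lies in the range because $|q|\le\sqrt{\rho/u}$. Then $0<M-\varphi(j)\le16/D$, and we take $X=X_0+qj$ and $M'=M+zj$. ∎

### 4.2 Choosing the inputs of a small tree

The *rank* $r(v)$ of a vertex is its distance to the nearest leaf of its subtree, so $n_v\ge2^{r(v)}$. The rank of a tree is that of its root. At each node we fix a child of smallest rank and call it the *short child*. Following short children from $v$ down to a leaf gives the *short path* of $v$.

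Let $R$ be a set of nodes containing the root. A node is *free* if it has rank 1 or lies on the short path of a member of $R$. A vertex is *passive* if it is the short child of a free node. Passive nodes are free, and their number is at most $\sum_{v\in R}(r(v)-1)$.

In the construction, a free node can take any value near 1. The other nodes need a value sufficiently far above 1, and the following function measures how far, in units of $\sqrt u$. Let $0<\zeta\le1/25$, and put
$$\tau(\Delta)=\sqrt{\Delta^2+8}-\Delta\ \le\ \min(\sqrt8,\,4/\Delta).$$
Set $h(v)=0$ at leaves and at free nodes. At any other node $v$, with children $v'$ and $v''$, set
$$h(v)=\begin{cases}2+4\zeta&\text{if $v'$ and $v''$ are both free,}\\ h(v')+h(v'')+\tau\big(|h(v')-h(v'')|\big)+4\zeta&\text{otherwise.}\end{cases}$$
Since $\sqrt8+4\zeta<3$, we always have $h(v)\le h(v')+h(v'')+3$. Hence $h(v)\le3(n_v-1)$.

**Lemma 5.** *There is an absolute constant $c_0>0$ such that, in each case below and for large $p$, a tree with $n\ge2$ leaves has positive inputs with computed result 1 and the stated total loss.*

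*(a) If $\zeta=u^{1/3}$ and $n\le c_0u^{-1/2}$:*
$$L=O\Big(\sum_{v\in R}r(v)+\sqrt u\sum_v\big(h(v)+1\big)\Big).$$

*(b) If $\zeta$ is fixed and $n\le u^{-1/3}$:*
$$L\le\frac12+\frac12\sum_{v\in R}\big(r(v)-1\big)+\sqrt u\sum_vh(v)+O(nu^{7/24}).$$

*Proof.* Write $y_v=\exp(s_v\sqrt u)$, and give the root the value 1. We assign values downwards so that
$$h(v)<s_v\le h(v)+6\qquad\text{unless $v$ is passive or the root.} \tag{6}$$

These values all stay close to 1. A vertex that is not passive has $|s_v|\le6n_v$. Going from a free node to its short child changes $s$ by at most $s_{v'}+1\le7n_{v'}$, where $v'$ is the other child. Along a chain of passive vertices, these other children have disjoint subtrees. Hence $|s_v|\le13n$ at every vertex reached.

Suppose that $y=y_v$ has been assigned. We apply Lemma 4, giving $x$ to a child $v'$ and $x'$ to the other child $v''$.

- In case (a) we use Lemma 4(a) with $\rho=(|s_v|+h(v')+7)\sqrt u\le20n\sqrt u$, and we take $c_0=\rho_0/20$.
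- In case (b) we use Lemma 4(b) with $\rho=20u^{1/6}$.

Write $x_0=\sqrt m\,e^{t\sqrt u}$. In both cases $d/\sqrt u=o(\zeta)$ and $\sqrt u=o(\zeta)$, so the lemma yields
$$|s_{v'}-(s_v/2+t)|<\zeta,\qquad|s_{v''}-(s_v/2-t)|<\zeta . \tag{7}$$
The condition $|x_0-\sqrt m|\ge2u$ holds whenever $|t|\ge\zeta$. Moreover, $G(x_0)=\sqrt m\cosh(t\sqrt u)/u$ has derivative at least $\sqrt m/2$ with respect to $t^2$. So $G(x_0)$ takes an integer value on every closed interval over which $t^2$ varies by at least $2/\sqrt m$. We now choose $t$.

*First case: $v$ is free.* Let $v''$ be the short child. The set of $t$ with $|t|\ge\zeta$ and
$$h(v')+\zeta\le s_v/2+t\le h(v')+6-\zeta$$
contains an interval of length 2. On it $t^2$ varies by at least 4, so it contains a suitable $t$. By (7), $v'$ satisfies (6). Nothing is required of $v''$.

In the remaining cases $v$ is not free. Then (6) holds at $v$, and $m>1$. Label the children so that $\Delta=h(v')-h(v'')\ge0$, and put
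$$\tau=\tau(\Delta),\qquad e=s_v-h(v')-h(v'')-\tau-4\zeta\le6 .$$

*Second case: $e>0$.* On the interval $[\Delta/2+\zeta,\ (\Delta+\tau)/2+\zeta]$, $t^2$ varies by at least 2. Choose a suitable $t$ there. By (7), the numbers $s_{v'}-h(v')$ and $s_{v''}-h(v'')$ are within $\zeta$ of
$$\frac{e+\tau}2+2\zeta\pm\Big(t-\frac\Delta2\Big).$$
Both therefore lie between $e/2>0$ and $e/2+\tau+4\zeta\le6$, as (6) requires.

*Third case: $e\le0$.* By (6), both children are free and $2+4\zeta<s_v<3$. Hence $y-1-2u$ lies between $(2+\zeta)\sqrt u$ and $4\sqrt u$. Define $\alpha\ge\beta>0$ by
$$\alpha+\beta=y-1-2u,\qquad\alpha\beta=u,$$
and take $x_0=1+\alpha$. Then $m/x_0=1+\beta$, and $G(x_0)=(1+y-2u)/(2u)$ is an integer. Also,
$$x_0-\sqrt m\ge(\alpha-\beta)/2\ge\sqrt{\zeta u}\ge2u .$$
Since $\sqrt u/4\le\beta\le\alpha\le4\sqrt u$, both children receive values with $0<s\le6$. This is (6).

It remains to add the losses. In case (b), $\eta=O(u^{7/24})$. The root and the passive nodes each lose at most $1/2+\eta$, and every other node loses at most $(h(v)+6)\sqrt u+\eta$.

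In case (a), bound the losses of the root and of the passive nodes by 2. Every other node $v$ loses $O((h(v)+h(v')+1)\sqrt u)$, and each vertex occurs at most once as $v'$. ∎

### 4.3 Choosing the set $R$

We place the members of $R$ at regularly spaced depths and average over the offset, as in Baker's shifting technique [1].

**Lemma 6.** *For large $p$, every tree with $n\le u^{-1/3}$ leaves has positive inputs with computed result 1 and*
$$L\le\tfrac12\Lambda\,n\,u^{1/4}+O(p),\qquad\Lambda=1.14 .$$
*For the trees of Algorithm 1 with $b=4$, the same holds with any fixed $\Lambda>1$.*

*Proof.* The case $n=1$ is trivial. Fix $\zeta\in(0,1/25]$ and $\theta>0$, and put $K=u^{-1/8}$ and $A=\lceil\theta u^{-1/4}\rceil$.

Call $v$ *heavy* if $n_v\ge K$. A *twig* is a maximal subtree with fewer than $K$ leaves; the twigs partition the leaves. A heavy node is *regular* if it has exactly one heavy child, in which case its other child is the root of a twig. At most $n/K$ heavy nodes have no heavy child, so at most $2n/K$ heavy nodes are not regular.

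For $0\le j<A$, let $R_j$ consist of the root and the heavy nodes whose depth is congruent to $j$ modulo $A$. We bound the average over $j$ of the two sums in Lemma 5(b).

*The ranks.* All ranks are at most $p$. A regular node $v$ with twig $S$ has $r(v)-1\le r(S)$. So the average of $\sum_{v\in R_j}(r(v)-1)$ is at most
$$p+\frac1A\Big(\sum_Sr(S)+\frac{2pn}K\Big), \tag{8}$$
where $S$ runs over the twigs.

*The function $h$ on twigs.* Put $\kappa=(1+\sqrt2)/2$. For any $R$, a node $v$ that is not free satisfies
$$h(v)\le\kappa n_v-\sqrt8+4\zeta(n_v-1).$$
This follows by induction.

- If both children are free, then $n_v\ge4$, and $4\kappa-\sqrt8=2$.
- If exactly one child is free, it has at least two leaves. The other child has $h\ge2$, so $\tau\le\sqrt{12}-2<2\kappa$.
- If neither child is free, use $\tau\le\sqrt8$.

Define $H(S)=\kappa|S|-\sqrt8$ if $r(S)\ge2$, and $H(S)=0$ otherwise. At the root of a twig $S$ we then have $h\le H(S)+4\zeta|S|$. The nodes inside twigs contribute at most $3Kn$ to $\sum_vh(v)$.

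*The function $h$ on heavy nodes.* Put $K_0=23/\zeta$. Let $v$ be regular, with heavy child $v'$ and twig $S$. We claim that
$$h(v)\le\max\big(K_0,\ h(v')+H(S)+9\zeta|S|\big).$$
The second expression is a valid bound whenever $\tau\le\zeta|S|$, and in particular if $|S|\ge3/\zeta$. If $|S|<3/\zeta$, the root of $S$ has $h\le9/\zeta$. Then either $h(v')\ge13/\zeta$, which gives $\tau\le\zeta$, or $h(v)\le22/\zeta+3\le K_0$. This proves the claim.

Let $h^*=\max(h-K_0,0)$. For a heavy node $v$, let $\mu(v)$ be the sum of $H(S)+9\zeta|S|$ over the twigs attached to $v$, plus $K_0+3$ if $v$ is not regular. Then $\mu$ does not depend on $j$, and
$$h^*(v)\le\mu(v)+\sum_{v'\text{ heavy child of }v}h^*(v'),\qquad \sum_v\mu(v)\le\sum_SH(S)+9\zeta n+o(n).$$

Now $h^*$ vanishes on $R_j$. When we unfold the recursion in $\sum_{v\text{ heavy}}h^*(v)$, each $\mu(v)$ is counted once for every node on the upward path from $v$ that precedes the first member of $R_j$. The number of these nodes is at most $(\mathrm{depth}(v)-j)\bmod A$, whose average is $(A-1)/2$. So the average of $\sum_vh(v)$ is at most
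$$(3K+K_0)n+\frac{A-1}2\Big(\sum_SH(S)+9\zeta n+o(n)\Big). \tag{9}$$

*Combining the estimates.* By (8), (9) and Lemma 5(b), some $j$ gives
$$L\le\frac{u^{1/4}}2\left(\sum_S\Big(\frac{r(S)}\theta+\theta H(S)\Big)+9\theta\zeta n+o(n)\right)+O(p). \tag{10}$$

For a general tree, take $\theta=2/3$ and $\zeta=10^{-3}$. A twig of rank 0 or 1 contributes at most $\frac34|S|$ to the sum. A twig of rank $r\ge2$ has $|S|\ge2^r$, so it contributes at most
$$\left(\frac{1+\sqrt2}3+\frac{3r/2-4\sqrt2/3}{2^r}\right)|S|<1.132\,|S| ,$$
the maximum being attained at $r=3$. As $9\theta\zeta=0.006$, we may take $\Lambda=1.14$.

For Algorithm 1 with $b=4$, take $\theta=1$. All twigs but one are blocks of four, for which $r(S)+H(S)=2+2=|S|$. The remaining twig contributes $O(Ku^{1/4})=O(1)$ to (10). Since $\zeta$ can be arbitrarily small, any $\Lambda>1$ works. ∎

### 4.4 From small trees to large ones

Let $T$ have $n$ leaves, and let $N\ge4$ be an integer. While the tree has more than $2N$ leaves, choose a minimal subtree with more than $N$ leaves, set it aside, and replace it by a leaf. The *pieces* of $T$ are the trees set aside and the tree left at the end. Each piece has at most $2N$ leaves. There are at most $n/N+1$ pieces, with at most $n+n/N$ leaves in total.

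**Lemma 7.** *Let $a,a'\ge0$. Suppose that all pieces have rank at most $r$, and that every subtree $S$ of a piece has positive inputs with computed result 1 and total loss at most $a|S|+a'$. Then $T$ has positive inputs with*
$$L\le a\,(n+n/N)+r\,(a'+1)(n/N+1).$$

*Proof.* A piece can be made to return any positive FP number $y$. Place $y$ at the end of the short path of its root, and make each of the at most $r$ subtrees hanging from this path return 1. The multiplications on the path are exact, so each has loss 1.

Treat the pieces in this way, in the reverse order of their removal. The tree left at the end returns 1, and every other piece returns the value given to the leaf that replaced it. ∎

**Remark 1.** If $T$ comes from Algorithm 1, then every subtree of a piece either comes from Algorithm 1 with the same $b$, or has at most four leaves. In the latter case, inputs equal to 1 give the result 1 with total loss at most 3.

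*Proof of Theorem 3.* Take $N=\lfloor u^{-1/3}/2\rfloor$. By Lemma 6, we can apply Lemma 7 with $a=\frac12\Lambda u^{1/4}$, $a'=O(p)$ and $r=p$. Uniformly in $n\ge u^{-3/4}$, this gives inputs with
$$L+ku\le\tfrac12\big(\Lambda+o(1)\big)u^{1/4}k .$$
By Lemma 1(b), inequality (1) fails for all $k\ge(\Lambda+o(1))u^{-3/4}$. Part (b) follows because $1.14<8/7$. For part (a), use Remark 1 and take $\Lambda=1+\varepsilon/2$. ∎

## 5 How far do the usual orders go?

We now prove Theorem 4. When proving that an order is safe, we may assume $k\ge u^{-1/2}$ by Theorem 1. We will use the bound $\ell_v\ge g_v/2-u$, which follows from Lemma 2(a). When proving that an order is unsafe, we use Lemma 5(a) with $R$ reduced to the root.

### 5.1 One factor at a time

Theorem 1 gives the safe range. In the other direction, all nodes have rank 1, so $h=0$. Lemma 5(a) gives total loss $O(1)$ for up to $c_0u^{-1/2}$ leaves. Lemma 7, with $N=\lfloor c_0u^{-1/2}/2\rfloor$ and $r=1$, then gives $L=O(n\sqrt u+1)$ for every $n$. By Lemma 1(b), the order is unsafe for $n\ge Cu^{-1/2}$.

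### 5.2 Two factors at a time

Consider $M=\lceil u^{-1/3}\rceil$ consecutive iterations, and suppose that their $2M$ nodes are all cheap. By Lemma 3, the accumulator after the $j$-th of them has $g^2\ge2(j-1)u$. So at least $M/2-1$ of these accumulators have $g\ge u^{1/3}$, and their losses add up to at least $1/4-o(1)$.

A node that is not cheap loses at least $1/5$ by itself. Hence any $M$ consecutive iterations lose at least $1/5$, and $L\ge\lfloor J/M\rfloor/5$. By Lemma 1(a), the order is safe for $n\le cu^{-2/3}$.

In the other direction, all ranks are at most 2, and the nodes $Q_i$ are free. The values $h_i$ of $h$ at the accumulators therefore satisfy
$$h_0=0,\qquad h_{i+1}\le\sqrt{h_i^2+8}+4\zeta .$$
By induction, $h_i\le\sqrt{8i}+4\zeta i$. For up to $u^{-1/3}$ leaves this is $O(u^{-1/6})$, and Lemma 5(a) gives total loss $O(1)$.

Remark 1 and Lemma 7, with $N=\lfloor u^{-1/3}/2\rfloor$ and $r=2$, give $L=O(nu^{1/3}+1)$ for every $n$. By Lemma 1(b), the order is unsafe for $n\ge Cu^{-2/3}$.

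### 5.3 Pairwise evaluation

Let $M$ be the largest power of 2 not exceeding $u^{-1/2}/p$. Consider a subtree with $M$ leaves, and suppose that its nodes are all cheap. By Lemma 3, a node with $2^i\ge4$ leaves has $g\ge2^{i-1}\sqrt u$. There are $M/2^i$ such nodes, so the subtree loses at least
$$\tfrac14(\log_2M-1)M\sqrt u-Mu\ \ge\ \tfrac1{16}-o(1).$$
Hence each of the $n/M$ subtrees of this size loses at least $1/20$, whether or not its nodes are all cheap. So $L\ge np\sqrt u/20$. By Lemma 1(a), the order is safe for $n\le p\,u^{-1/2}/10$.

In the other direction, let $M'$ be the largest power of 2 not exceeding $c_0u^{-1/2}$. In a subtree with $M'$ leaves, $\sum_vh(v)\le3M'\log_2M'$. Lemma 5(a) therefore gives inputs on which this subtree loses $O(p)$. Use them in all $n/M'$ such subtrees. The remaining $n/M'-1$ nodes lose at most 2 each, so $L=O(np\sqrt u)$. By Lemma 1(b), the order is unsafe for $n\ge Cp\,u^{-1/2}$. ∎

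## 6 Conclusion

The range of the bound $(n-1)u$ for a binary floating-point product depends on the order of evaluation. For $p\ge14$, and in the absence of underflow and overflow, taking the factors four at a time extends it from $u^{-1/2}$ to $u^{-3/4}-5u^{-1/2}$. Pairwise evaluation gains only a logarithmic factor.

As $p\to\infty$, the largest $n$ for which a safe order exists lies between $(1-o(1))u^{-3/4}$ and $\frac87u^{-3/4}$. We expect the constant to be 1, but we have not proved this, and we have not made explicit how large $p$ must be in Theorems 3 and 4. The negative results concern arbitrary factors and orders fixed in advance. They do not cover powers, or orders chosen after inspecting the data.

## References

[1] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41 (1994), 153–180.

[2] S. Graillat, V. Lefèvre and J.-M. Muller. On the maximum relative error when computing $x^n$ in floating-point arithmetic. arXiv:1402.2991, 2014.

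[3] E. Hallman and I. C. F. Ipsen. Precision-aware deterministic and probabilistic error bounds for floating point summation. arXiv:2203.15928, 2022.

[4] N. J. Higham. *Accuracy and Stability of Numerical Algorithms*, 2nd edition. SIAM, 2002.

[5] C.-P. Jeannerod and S. M. Rump. Improved error bounds for inner products in floating-point arithmetic. *SIAM J. Matrix Anal. Appl.* 34 (2013), 338–344.

[6] S. M. Rump. Error estimation of floating-point summation and dot product. *BIT* 52 (2012), 201–220.

[7] S. M. Rump, F. Bünger and C.-P. Jeannerod. Improved error bounds for floating-point products and Horner's scheme. *BIT* 56 (2016), 293–307.
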